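# On the Optimal Excess Risk of Wasserstein Robust Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Wasserstein robust federated learning seeks a small excess risk at an unseen client whose distribution lies in a Wasserstein ball around a mixture of the training clients. We ask when a learner can match the best such guarantee offered by any model in the class. Although the best model does not depend on the unseen client, we show that it cannot in general be matched using training data alone, whatever the sample size and approximation factor. Unlabeled inputs from the unseen client remove this obstruction. With them, the optimum is attained at the ordinary Gaussian complexity rate, for every hypothesis class, bounded Lipschitz loss, transport cost and radius. With $n$ training examples and $k$ unlabeled inputs, the minimax gap to the optimum is $\Theta(n^{-1/2}+(k+1)^{-1/2})$ for bounded linear predictors in Hilbert space. For classes of VC dimension $d$, a gap of $\epsilon$ takes $\Theta(d/\epsilon^2)$ training examples and $\widetilde\Theta(d/\epsilon)$ unlabeled inputs. The upper bounds rest on a chaining argument that decouples the adversary's competing model from each training example.

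## 1 Introduction

A model trained by federated learning (FL) [1] is often deployed on clients that took no part in training. Their data may differ from the data of every participant. Distributionally robust FL describes these clients by an *ambiguity set*. Agnostic FL [2] uses mixtures of the participants' distributions. The WAFL method of Nguyen et al. [3] uses a Wasserstein ball of radius $\rho$ around one mixture $P_\lambda$.

The *robust generalization bound* of [3] concerns the *excess* risk: at each distribution $Q$ in the ball, the learned model is compared with the best model for $Q$. The bound consists of a sampling term and a shift term of at least $2L_z\rho$, where $L_z$ is the Lipschitz constant of the loss in the data. However, the ordinary risk minimizer at $P_\lambda$ already achieves $2L_z\rho$. The best possible shift term is the minimax regret
$$
\mathscr R^\star(P_\lambda)=\inf_{h}\ \sup_{Q\text{ in the ball}}\ \bigl(\text{excess risk of }h\text{ at }Q\bigr),
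$$
which can be much smaller, and which is meaningful for discontinuous losses too.

This raises a basic question: *what data does a federation need in order to reach $\mathscr R^\star(P_\lambda)$?* For the worst-case *risk* under adversarial perturbations, robustness has recently been shown to need no more data than ordinary learning [7, 8]. For the excess risk the answer is different. It separates the two uses of the Wasserstein ball proposed in [3], generalization to unseen clients and domain adaptation. Our main contributions are:

- We show that training data alone do not suffice. For the Euclidean 2-Wasserstein ball and any prescribed factor, there are linear and VC problems on which every learner misses $\mathscr R^\star$ by that factor, at every sample size (Theorem 4.5).
- We give a learner that uses unlabeled target inputs only to screen the ambiguity set. Its excess risk is at most $\mathscr R^\star$, with leading constant one, plus a constant times the ordinary Gaussian complexity of the class and a confidence term. The remainder does not depend on the cost or the radius (Theorem 4.4). The mixture weights need not be known (Corollary 5.1).
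- We determine the minimax gap to $\mathscr R^\star$ up to constants for linear predictors. For VC classes we determine it up to one logarithm in the number of unlabeled inputs (Corollary 4.6).

These results are statistical. We make no claim about computation or communication.

## 2 Related Work

**Worst-case risk.** Lee and Raginsky [4] and Sinha et al. [5] proved generalization bounds for the Wasserstein robust risk through sup-norm covers, and [3] brought this approach to FL. Montasser et al. [6] showed that VC classes are adversarially robustly learnable, though not always properly. Montasser [7] and Hanneke and Shaeiri [8] obtained sample sizes linear in the VC dimension by bagging, and [8] gives the optimal agnostic rate. Our lower bound applies to improper learners, so aggregation cannot give the corresponding result for excess risk. As in [6], our construction uses perturbed points on which few hypotheses are active.

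**Worst-case excess risk.** Agarwal and Zhang [9] advocated minimax regret and analyzed it for shifts given by bounded reweightings. For Wasserstein balls, Fiechtner and Blanchet [10] developed sensitivity results and algorithms, and proved NP-hardness. Nietert and Kuhn [11] found the optimal regret for least squares, up to constant factors, together with finite-sample guarantees. To our knowledge, the learnability of the optimal Wasserstein regret for general classes had not been determined.

**Unlabeled target data.** Unlabeled samples are classically used to estimate discrepancies between domains [12]. They have also been used to restrict ambiguity sets for the worst-case risk [13, 14]. In our setting a restriction is needed even to match a benchmark that ignores the target. By contrast, in the adversarial domain generalization model of Dwork et al. [15], a small target sample does not reduce the need for source data. Covering a class with unlabeled data is a known device in semi-private and agnostic learning [16, 17], and it is the origin of our $d/\epsilon$ scaling.

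**Chaining and information.** Our analysis draws on majorizing measures [18], chained mutual information [19], individual-sample information bounds [20] and the couplings of [21]. The chaining bounds in these works require increment conditions, which the robust loss does not inherit from the hypothesis class. We replace those conditions by an exchange of mass between competing models. We also use the disambiguation lemma of Alon et al. [22], and a multiscale comparison of tails in the spirit of Mendelson [23].

## 3 Wasserstein Robust Excess Risk in Federated Learning

### 3.1 Expected Risk and Excess Risk

Client $i\in[m]$ holds $n_i$ independent examples from a distribution $P_i$ on $\mathcal Z=\mathcal X\times\mathcal Y$. For $\lambda$ in the simplex $\Delta$, let $P_\lambda=\sum_i\lambda_iP_i$. List all examples as $S=(Z_1,\dots,Z_n)$, and give an example of client $i$ the weight $w_j=\lambda_i/n_i$. The effective sample size is
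$$
n_\lambda=\bigl\lfloor \min\nolimits_i n_i/\lambda_i\bigr\rfloor ,
$$
so that $w_j\le 1/n_\lambda$. The usual weights $\lambda_i=n_i/n$ give $n_\lambda=n$.

**Assumption 3.1.** The class $\mathcal H$ consists of functions $\mathcal X\to[-1,1]$. For $h,g\in\mathcal H$ and $z=(x,y)$, the loss $\ell_h(z)=\ell(y,h(x))$ satisfies $0\le\ell_h(z)\le1$ and $|\ell_h(z)-\ell_g(z)|\le|h(x)-g(x)|$.

This assumption is in force throughout. It covers binary classes with the zero-one loss $|h(x)-y|$. It requires no convexity and no continuity in $z$.

Write $Qf=\int f\,dQ$. The excess risk and the Gaussian complexity are
$$
\mathscr E(Q,h)=Q\ell_h-\inf_{g\in\mathcal H}Q\ell_g,
\qquad
\mathfrak G_M=\mathfrak G_M(\mathcal H)=\sup_{x_1,\dots,x_M}\mathbf E\sup_{h\in\mathcal H}\frac1M\sum_{j=1}^M\xi_jh(x_j),
$$
where the $\xi_j$ are independent standard Gaussians.

The letter $C$ denotes absolute constants. Spaces are standard Borel. We assume that suprema are measurable and that approximate optimizers can be chosen measurably, which is automatic when $\mathcal Z$ is countable.

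### 3.2 Optimal Excess Risk over the Wasserstein Ball

Let $c:\mathcal Z\times\mathcal Z\to[0,\infty]$ be any measurable cost with $c(z,z)=0$. Define
$$
\mathcal B(P)=\bigl\{\mathrm{Law}(\zeta):\ Z\sim P,\ \mathbf E\,c(Z,\zeta)\le1\bigr\}.
$$
On a Polish metric space, $c=\mathrm{dist}^p/\rho^p$ gives the $p$-Wasserstein ball of radius $\rho$. Costs with values in $\{0,\infty\}$ give adversarial perturbation sets.

**Definition 3.2.** The regret of $h$ and the optimal regret are
$$
\mathscr R(P,h)=\sup_{Q\in\mathcal B(P)}\mathscr E(Q,h),\qquad \mathscr R^\star(P)=\inf_{h\in\mathcal H}\mathscr R(P,h).
$$

Suppose that the losses are $L_z$-Lipschitz in $z$ and that $p\ge1$. Then no risk changes by more than $L_z\rho$ inside the Wasserstein ball, so $\mathscr R^\star(P)\le2L_z\rho$.

### 3.3 Algorithm Design

In the regret, the adversary chooses both a distribution and a competing model $g$. On an empirical ball, it can move the training examples to points where a specially chosen $g$ happens to do well. We limit this freedom by requiring that models which are close on the target inputs remain close on the transported sample.

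Let the unseen client have distribution $Q\in\mathcal B(P_\lambda)$. It supplies $k\ge1$ i.i.d. unlabeled inputs, independent of $S$. Put $N=\min\{k,n_\lambda\}$, and let $\mu$ be the empirical distribution of the first $N$ inputs. Let $\mathcal S=\{1/4,1/8,\dots\}$, and fix a tolerance $\beta:\mathcal S\to[0,1]$.

A *plan* $K=(K_1,\dots,K_n)$ is a list of sub-probability measures on $\mathcal Z$, where $K_j$ says where $Z_j$ is sent. Put $Q_K=\sum_jw_jK_j$. The plan is *feasible* if
$$
\sum_jw_j\int c(Z_j,\zeta)\,K_j(d\zeta)\le1 \tag{1}
$$
and
$$
Q_K(|f|>4s)\le4\mu(|f|>s)+\beta(s)\qquad\text{for all } f\in\mathcal H-\mathcal H,\ s\in\mathcal S. \tag{2}
$$
The *screened regret* is
$$
\widehat{\mathscr R}_\lambda(h)=\sup_{K\text{ feasible}}\ \sup_{g\in\mathcal H}\ Q_K(1+\ell_h-\ell_g)-1. \tag{3}
$$
Thus the adversary may discard mass, at a price of one per unit.

> **Algorithm 1 (screened regret minimization).**
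> 1. Form $\mu$ from the unlabeled inputs.
> 2. Return $\widehat h\in\mathcal H$ with $\widehat{\mathscr R}_\lambda(\widehat h)\le\inf_{h\in\mathcal H}\widehat{\mathscr R}_\lambda(h)+\varepsilon$.

Fix $\delta\in(0,1)$ and a sufficiently large absolute constant $C_0$. For a general class we use
$$
\beta(s)=\min\{1,(R/s)^{3/2}\},\qquad R=C_0\Bigl(\mathfrak G_N+\sqrt{\log(2/\delta)/N}\Bigr). \tag{4}
$$
For a $\{0,1\}$-valued class of VC dimension at most $d$, where $d\ge1$, we use
$$
\beta(s)=\min\{1,\beta_0\},\qquad \beta_0=C_0\,\frac{d\log(e+N/d)+\log(2/\delta)}{N}. \tag{5}
$$

## 4 Robust Generalization Bounds

We first show that the screened regret bounds the excess risk at the unseen client. All proofs are in the appendix.

**Lemma 4.1.** *Let $Q\in\mathcal B(P_\lambda)$, and let $\beta$ be given by (4) or (5). With probability at least $1-\delta/2$, every $h\in\mathcal H$ satisfies*
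$$
\mathscr E(Q,h)\le\widehat{\mathscr R}_\lambda(h)+C\Bigl(\mathfrak G_{n_\lambda}+\sqrt{\log(2/\delta)/n_\lambda}\Bigr).
$$

The main step is to show that the screened adversary cannot overfit. Let $\mathcal H_\mu$ be the set of restrictions of $\mathcal H$ to the support of $\mu$, and define
$$
\Psi(\kappa)=\sum_{s\in\mathcal S}s\,\min\bigl\{\beta(s),\sqrt{\kappa\beta(s)}\bigr\}.
$$

**Lemma 4.2.** *Fix the $N$ unlabeled inputs, any tolerance $\beta$, and any $h^\circ\in\mathcal H$. Let $J$ be the least positive integer with $2^J\ge\min\{n_\lambda,\log_2|\mathcal H_\mu|\}$. Then*
$$
\mathbf E_S\,\widehat{\mathscr R}_\lambda(h^\circ)\le\mathscr R(P_\lambda,h^\circ)+C\left[\frac{1+\sqrt N\,\mathfrak G_N}{\sqrt{n_\lambda}}+\Psi(1)+\sum_{l=1}^J\Psi\Bigl(\frac{2^l}{n_\lambda}\Bigr)\right].
$$

**Remark 4.3.** A union bound over one cover of $\mathcal H$ would give only the rate $n^{-1/4}$ for linear predictors. Ordinary chaining does not apply directly, because the best plan changes with the competitor $g$. Our proof keeps the transported points fixed and resamples $g$, one scale at a time, until it is independent of a given training example. Changes at coarse scales are rare, by an information bound. Changes at fine scales are cheap, by (2).

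**Theorem 4.4 (Optimal robust generalization bounds).** *Fix any cost, any client distributions, and any $Q\in\mathcal B(P_\lambda)$. Each of the following holds for Algorithm 1 with probability at least $1-\delta$.*

*(a) With tolerance (4) and $N=\min\{k,n_\lambda\}$,*
$$
\mathscr E(Q,\widehat h)\le\mathscr R^\star(P_\lambda)+C\left(\mathfrak G_N+\sqrt{\frac{\log(2/\delta)}N}\right)+\varepsilon .
$$

*(b) For a binary class of VC dimension at most $d$, with tolerance (5),*
$$
\mathscr E(Q,\widehat h)\le\mathscr R^\star(P_\lambda)+C\sqrt{\frac{d+\log(2/\delta)}{n_\lambda}}+C\,\frac{d\log(e+k/d)+\log(2/\delta)}{k}+\varepsilon .
$$

Compared with the bound of [3], the shift term is the exact optimum, and the training samples are pooled across clients. The complexity is that of the predictors, with no reference to a parameter space. For example, if $\mathcal H=\{\langle\theta,\cdot\rangle:\|\theta\|\le1\}$ and $\|x\|\le1$, then $\mathfrak G_N\le N^{-1/2}$ in every dimension.

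On the other hand, Theorem 4.4 applies to the client that supplied the inputs, whereas the bound of [3] holds on the whole ball at once. The next theorem shows that this difference is unavoidable. Here a *learner* is any randomized rule that maps the data to a function $\mathcal X\to\mathbb R$, not necessarily in $\mathcal H$.

**Theorem 4.5 (Unlabeled target data are necessary).** *Fix integers $A\ge1$ and $k\ge0$. Consider either of the following cases:*

*(a) $\mathcal H=\{\langle\theta,\cdot\rangle:\|\theta\|\le1\}$ and $\tau=\dfrac{1}{8192A\sqrt{k+1}}$;*

*(b) $\mathcal H$ is a class of sparse monotone disjunctions with a prescribed VC dimension $d\ge64A$, and $\tau=\dfrac1{16}\min\Bigl\{1,\dfrac{d}{512A(k+1)}\Bigr\}$.*

*There are a countable subset $\mathcal X$ of the unit ball of $\ell_2$, two labels, and a radius $\rho$ such that the following holds for the loss $|h(x)-y|$ and the cost*
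$$
c(z,z')=\bigl(\|x-x'\|^2+\mathbf 1[y\ne y']\bigr)/\rho^2 .
$$
*For every $n$ and every learner, there are $P$ and $Q\in\mathcal B(P)$ with*
$$
\mathscr R^\star(P)\le\tau/A\qquad\text{and}\qquad\mathbf P\bigl[\mathscr E(Q,\widehat h)\ge\tau\bigr]\ge1/16,
$$
*where $\widehat h$ is computed from $n$ labeled examples from $P$ and $k$ unlabeled inputs from $Q$.*

Since there are two labels, this is the ground cost of [3] with a suitable label weight. All training clients may share the distribution $P$, so the result holds for every $\lambda$.

Take $k=0$ and $d=512A$ in (b). One classifier then has excess risk at most $1/(16A)$ on the entire ball. Yet every learner suffers excess risk at least $1/16$ with constant probability, however large $n$ is.

In the construction, the correct prediction is determined by which perturbations are available *jointly* to the same examples. Each perturbation is uninformative on its own, and the relevant ones are hidden among decoys. Unlabeled target inputs reveal which ones to examine.

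To state minimax rates, take $\lambda_i=n_i/n$. For a family of problems, let $\mathfrak M(n,k)$ be the infimum of all $\epsilon\ge0$ with the following property. Every problem in the family has a learner that achieves $\mathscr E(Q,\widehat h)\le\mathscr R^\star(P_\lambda)+\epsilon$ with probability at least $0.99$, for all client distributions and each $Q\in\mathcal B(P_\lambda)$. Domains and costs are arbitrary.

**Corollary 4.6.** *For linear predictors and inputs of norm at most one in Hilbert space, with losses as in Assumption 3.1,*
$$
\mathfrak M(n,k)\asymp\frac1{\sqrt n}+\frac1{\sqrt{k+1}}.
$$
*For binary classes of VC dimension at most $d$, where $d\ge128$, with the zero-one loss,*
$$
\min\Bigl\{1,\sqrt{\frac dn}+\frac d{k+1}\Bigr\}\ \lesssim\ \mathfrak M(n,k)\ \lesssim\ \min\Bigl\{1,\sqrt{\frac dn}+\frac{d\log(e+k/d)}{k+1}\Bigr\}.
$$

## 5 Choosing $\lambda$: Applications

**Multi-source domain adaptation.** In [3], $\lambda$ is chosen by comparing empirical Wasserstein distances to the target. These distances converge slowly in high dimension. Screening makes the choice unnecessary.

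Suppose we know only that $Q\in\mathcal B(P_\lambda)$ for some $\lambda$ in a set $\Lambda\subseteq\Delta$. A singleton $\Lambda$ gives the ambiguity set of WAFL. A cost that forbids all movement gives that of agnostic FL. Put
$$
\mathscr R^\star_\Lambda=\inf_{h\in\mathcal H}\sup_{\lambda\in\Lambda}\mathscr R(P_\lambda,h),\qquad n_\Lambda=\min_{\lambda\in\Lambda}n_\lambda .
$$
As in [2], let $\Lambda_\eta\subseteq\Lambda$ be a finite $\eta$-cover of $\Lambda$ in $\ell_1$.

**Corollary 5.1.** *Set $N=\min\{k,n_\Lambda\}$, and let $\widehat h$ be an $\varepsilon$-minimizer of $\sup_{\lambda\in\Lambda}\widehat{\mathscr R}_\lambda(h)$. For every $Q\in\bigcup_{\lambda\in\Lambda}\mathcal B(P_\lambda)$, both bounds of Theorem 4.4 hold with $\mathscr R^\star_\Lambda$ and $n_\Lambda$ in place of $\mathscr R^\star(P_\lambda)$ and $n_\lambda$, and with the additional term*
$$
\eta+\sqrt{2\log|\Lambda_\eta|/n_\Lambda}.
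$$

**Certifying a model at a new client.** Lemma 4.1 holds for all $h\in\mathcal H$ at once. It therefore certifies the excess risk of a model trained by FedAvg or WAFL, without target labels. For a model fixed independently of the data, Lemma 4.2 shows that the certificate exceeds its true regret by at most the sampling terms of Theorem 4.4, in expectation.

## 6 Conclusion

The optimal excess risk over a Wasserstein ball cannot in general be reached from the training clients' data. With unlabeled inputs from the new client, it is reached at the usual statistical rate, for every cost and radius. Two questions remain open. One is whether the logarithm in Corollary 4.6 is necessary. The other is which classes and costs allow (3) to be minimized with little computation and communication.

## Appendix

We use the following standard tools [24]: symmetrization, McDiarmid's inequality, the Sudakov–Fernique comparison, Sauer's lemma, and the bound $\mathfrak G_M\le C\sqrt{d/M}$ for VC classes. The sequence $M\mathfrak G_M$ is nondecreasing and subadditive. In particular, $\mathfrak G_{n_\lambda}\le2\mathfrak G_N$.

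## A Proof of Lemma 4.1

Call $\widehat\nu=\sum_ju_j\delta_{X_j}$ an *$M$-sample* from a probability measure $\nu$ if the $X_j$ are independent, the weights $u_j\in[0,1/M]$ are deterministic, and $\mathbf E\widehat\nu=\nu$.

Consider a family of pairs of sets $(A^+,A^-)$ with $A^+\subseteq A^-$. A collection $\mathcal D$ *separates* the family on a finite set $X$ if, for each pair, some $D\in\mathcal D$ satisfies $A^+\cap X\subseteq D\subseteq A^-\cap X$.

**Lemma A.1.** *Let $\widehat\nu$ be an $M$-sample from $\nu$.*

*(i) For a class $\mathcal F$ of $[0,1]$-valued functions, with probability at least $1-\delta$,*
$$
\sup_{f\in\mathcal F}|\widehat\nu f-\nu f|\le C\Bigl(\mathfrak G_M(\mathcal F)+\sqrt{\log(2/\delta)/M}\Bigr).
$$

*(ii) Suppose a family of pairs is separated by at most $e^\Gamma$ sets on every set of at most $4M$ points. With probability at least $1-\delta$, all pairs satisfy*
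$$
\widehat\nu(A^+)\le2\nu(A^-)+3\bigl(\Gamma+\log(1/\delta)\bigr)/M.
$$
*The same statement holds with $\widehat\nu$ and $\nu$ exchanged.*

*Proof.* Merge the indices into bins of total weight at most $1/M$ until no two bins can be merged. At most one bin then has weight at most $1/(2M)$, so there are at most $2M$ bins. Independently in each bin $b$, select the point $X_j$ with probability $Mu_j$, and select nothing with the remaining probability. Call the result $Y_b$.

The $Y_b$ are independent. Omitting empty selections, the conditional mean of $M^{-1}\sum_b\delta_{Y_b}$ given the $X_j$ is $\widehat\nu$. By Jensen's inequality, we may replace $\widehat\nu$ by this measure when bounding the expectation of a convex functional from above.

For (i), symmetrization now bounds the expectation of each one-sided supremum by $C\mathfrak G_M(\mathcal F)$. Apply McDiarmid's inequality to the original sample, using $\sum_ju_j^2\le1/M$.

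For (ii), let $\widehat\nu'$ be an independent copy, and put $W=\sup[\widehat\nu(A^+)-2\widehat\nu'(A^-)]$. By the inequalities of Jensen and Markov, both claims follow from $\mathbf Ee^{MW/3}\le e^\Gamma$. Pass to the selected points and condition on the unordered pairs $\{Y_b,Y_b'\}$. For a separating collection $\mathcal D$ on these points,
$$
MW\le\max_{D\in\mathcal D}\sum_b\bigl(\mathbf 1_D(Y_b)-2\cdot\mathbf 1_D(Y_b')\bigr).
$$
The orders within the pairs are independent and uniform. For fixed $D$, each bin contributes to the exponential moment a factor equal to $1$, $e^{-1/3}$, or $(e^{1/3}+e^{-2/3})/2<1$. Summing over $D$ finishes the proof. ∎

A family of pairs *shatters* a set $X$ if, for each $X'\subseteq X$, some pair has $X'\subseteq A^+$ and $(X\setminus X')\cap A^-=\emptyset$. The next lemma and its proof are from [22].

**Lemma A.2.** *Suppose no set of more than $v$ points is shattered, where $1\le v\le M$. Then on any set of at most $M$ points, the family is separated by at most $\exp(2v\log^2(eM/v))$ sets.*

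*Proof.* Encode each pair as a partial binary word, equal to $1$ on $A^+$ and to $0$ outside $A^-$. The *strength* of a set of words is the number of subsets that it shatters. Initially it is at most $(eM/v)^v$.

Fix a coordinate, and consider the two subclasses having $0$ and $1$ there. Their strengths sum to at most the strength of the class. Indeed, a set shattered by either subclass omits the coordinate, and if it is shattered by both, the class shatters its union with the coordinate.

To complete a word, scan the coordinates in order. At each one, guess the bit whose subclass is stronger, with ties going to $0$. If the word has the opposite bit, record the position, write that bit, and pass to its subclass. Otherwise write the guess.

Each record at least halves the strength, so there are at most $u=v\log_2(eM/v)$ records. The recorded positions determine the completion. There are at most $(eM/v)^u$ possible sets of such positions. ∎

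We now prove Lemma 4.1. Take a coupling $\Pi$ of $P_\lambda$ and $Q$ with $\Pi c\le1$. Independently for each $j$, draw $\zeta_j\sim\Pi(\cdot\mid Z_j)$. Then $\widehat\Pi=\sum_jw_j\delta_{(Z_j,\zeta_j)}$ is an $n_\lambda$-sample from $\Pi$. Its second marginal $\widehat Q$ is, in particular, an $N$-sample from $Q$.

**Step 1: $\widehat Q$ satisfies (2) with probability at least $1-\delta/4$.**

In the binary case, use the pairs $A^+=A^-=\{f\ne0\}$ for $f\in\mathcal H-\mathcal H$. Sauer's lemma gives $\Gamma\le Cd\log(e+N/d)$. Apply Lemma A.1(ii) once to bound $\widehat Q$ by $Q$, and once to bound $Q$ by $\mu$, each with failure probability $\delta/8$. This gives (2) with tolerance (5).

In the general case, put $R_0=R/C_0$ and assume $C_0\ge8$. Condition (2) is trivial for $s\le R$, so fix $s>R$. For $u\in\{s,2s\}$, consider the pairs
$$
(\{|f|>2u\},\{|f|>u\}),\qquad f\in\mathcal H-\mathcal H .
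$$
Suppose they shatter $v\le N$ points. Repeat each point $\lfloor N/v\rfloor\ge N/(2v)$ times. Choosing $f$ according to the signs of the Gaussian sums at the $v$ points gives
$$
u\sqrt{\frac{vN}{4\pi}}\le\mathbf E\sup_f\sum_j\xi_j|f(x_j)|\le2N\mathfrak G_N ,
$$
where the upper bound is by Sudakov–Fernique. Hence $v\le v_s:=51N(R_0/s)^2$. We have $1\le v_s<N$, so no set of more than $v_s$ points is shattered. Lemma A.2 then allows
$$
\Gamma_s=2v_s\log^2(4eN/v_s)\le CN(R_0/s)^{3/2}.
$$

Put $\delta_s=\delta R_0/(2s)$. Since $NR_0^2\ge\log(2/\delta)$, we also have $\log(1/\delta_s)\le CN(R_0/s)^{3/2}$. By two applications of Lemma A.1(ii), with probability at least $1-2\delta_s$ every $f$ satisfies
$$
\widehat Q(|f|>4s)\le4\mu(|f|>s)+9\bigl(\Gamma_s+\log(1/\delta_s)\bigr)/N .
$$
The last term is at most $\beta(s)$ when $C_0$ is large. Finally, $\sum_{s>R}2\delta_s\le\delta/4$.

**Step 2: meeting the budget.** Apply Lemma A.1(i) to the losses and to the indicators $\mathbf 1[c>t]$, $t\ge0$. The losses have complexity at most $\mathfrak G_{n_\lambda}$, and the indicators have VC dimension at most one. With probability at least $1-\delta/4$, all deviations of $\widehat\Pi$ from $\Pi$ on these classes are at most
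$$
\eta=C\Bigl(\mathfrak G_{n_\lambda}+\sqrt{\log(2/\delta)/n_\lambda}\Bigr).
$$
We may assume $\eta<1$, since the zero plan shows that $\widehat{\mathscr R}_\lambda\ge-1$.

Remove the costliest mass $\eta$ from $\widehat\Pi$, splitting an atom if necessary. What remains is a plan $K$ whose cost is
$$
\int_0^\infty\bigl(\widehat\Pi(c>t)-\eta\bigr)_+dt\le\int_0^\infty\Pi(c>t)\,dt\le1 .
$$
Since $Q_K\le\widehat Q$, the plan is feasible on the event of Step 1. For all $h,g\in\mathcal H$,
$$
Q_K(1+\ell_h-\ell_g)-1\ge\widehat Q(\ell_h-\ell_g)-2\eta\ge Q(\ell_h-\ell_g)-4\eta .
$$
Taking the supremum over $g$ proves the lemma. ∎

## B Proof of Lemma 4.2

Write $\|f\|_\mu$ for the $L_2(\mu)$ norm, and ignore examples with $w_j=0$. Condition (2) enters only through the following inequality.

**Lemma B.1.** *Let $K$ satisfy (2), let $\alpha_j\in[0,1]$, and put $\kappa=\sum_jw_j\alpha_j^2$. For every $f\in\mathcal H-\mathcal H$,*
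$$
\sum_jw_j\alpha_jK_j|f|\le C\bigl(\sqrt\kappa\,\|f\|_\mu+\Psi(\kappa)\bigr).
$$

*Proof.* The sets $F_s=\{4s<|f|\le8s\}$, $s\in\mathcal S$, partition $\{f\ne0\}$. Put
$$
a_s=\sum_jw_j\alpha_jK_j(F_s),\qquad\kappa_s=\sum_jw_j\alpha_j^2K_j(F_s),\qquad\mu_s=\mu(|f|>s).
$$
By Cauchy–Schwarz, $a_s\le\min\{Q_K(F_s),\sqrt{\kappa_sQ_K(F_s)}\}$. By (2), $Q_K(F_s)\le\max\{8\mu_s,2\beta(s)\}$. Therefore
$$
a_s\le\sqrt{8\kappa_s\mu_s}+2\min\{\beta(s),\sqrt{\kappa\beta(s)}\}.
$$
The quantity to be bounded is at most $\sum_s8sa_s$. Apply Cauchy–Schwarz again, using $\sum_s\kappa_s\le\kappa$ and $\sum_ss^2\mu_s\le\frac43\|f\|_\mu^2$. ∎

We now prove Lemma 4.2. Let $r=\mathscr R(P_\lambda,h^\circ)$.

**Step 1: partitions.** We use the majorizing measure theorem [18, Theorem 2.4.1]. It states that a bounded set $T_0\subset\mathbb R^N$ has nested partitions $(\mathcal A_l)_{l\ge0}$ with $|\mathcal A_0|=1$ and $|\mathcal A_l|\le2^{2^l}$, such that
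$$
\sup_{t\in T_0}\sum_l2^{l/2}D_l(t)\le C\,\mathbf E\sup_{t\in T_0}\langle\xi,t\rangle .
$$
Here $D_l(t)$ is the Euclidean diameter of the cell of $\mathcal A_l$ containing $t$.

Apply this to the vectors of values of $N^{-1/2}h$ on the unlabeled inputs. We obtain partitions of $\mathcal H$ whose $L_2(\mu)$ diameters satisfy
$$
\sup_g\sum_{l<J}2^{l/2}D_l(g)\le C\sqrt N\mathfrak G_N,\qquad\sup_gD_J(g)\le C\sqrt{N/n_\lambda}\,\mathfrak G_N. \tag{6}
$$
The second bound is immediate if $2^J\ge n_\lambda$. Otherwise $|\mathcal H_\mu|\le2^{2^J}$, and we replace $\mathcal A_J$ by the partition according to restrictions, so that $D_J=0$.

Let $T$ contain one representative from each cell of $\mathcal A_J$. As a function of $S$, choose a feasible plan $K$ and a competitor that attain $\widehat{\mathscr R}_\lambda(h^\circ)$ up to $n_\lambda^{-1/2}$. Let $G\in T$ be the competitor's representative. Lemma B.1 with $\alpha_j=1$ gives
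$$
1+\widehat{\mathscr R}_\lambda(h^\circ)\le Q_K(1+\ell_{h^\circ}-\ell_G)+C\left[\frac{1+\sqrt N\mathfrak G_N}{\sqrt{n_\lambda}}+\Psi(1)\right]. \tag{7}
$$

Given $S$, draw $\zeta_j$ from $K_j$, sending the missing mass to an extra point $\bot$. Put $c(z,\bot)=0$.

**Step 2: a multiplier for each competitor.** For $g\in T$ and $u\ge0$, let
$$
V_g(u)=\sup\bigl\{\mathbf E[\ell_{h^\circ}(\zeta)-\ell_g(\zeta)]:\ Z\sim P_\lambda,\ \zeta\in\mathcal Z,\ \mathbf Ec(Z,\zeta)\le u\bigr\}.
$$
This function is concave and nondecreasing, takes values in $[-1,1]$, and has $V_g(1)\le r$. It therefore has a supergradient $\gamma_g\in[0,2]$ at $u=1$. Define
$$
\phi_g(z,\zeta)=\gamma_g+\bigl(1+\ell_{h^\circ}(\zeta)-\ell_g(\zeta)-\gamma_gc(z,\zeta)\bigr)_+,\qquad\phi_g(z,\bot)=\gamma_g .
$$
We claim that
$$
Z\sim P_\lambda,\quad\mathbf Ec(Z,\zeta)<\infty\quad\Longrightarrow\quad\mathbf E\phi_g(Z,\zeta)\le1+r. \tag{8}
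$$
To see this, let $\zeta'=\zeta$ when $\phi_g(Z,\zeta)>\gamma_g$, and let $\zeta'=Z$ otherwise. Then
$$
\phi_g(Z,\zeta)\le\gamma_g+1+\ell_{h^\circ}(\zeta')-\ell_g(\zeta')-\gamma_gc(Z,\zeta').
$$
With $u=\mathbf Ec(Z,\zeta')$, the right side has mean at most $1+V_g(u)+\gamma_g(1-u)\le1+V_g(1)$. This proves (8).

The budget (1) also gives
$$
\mathbf E\,Q_K(1+\ell_{h^\circ}-\ell_G)\le\sum_jw_j\,\mathbf E\phi_G(Z_j,\zeta_j). \tag{9}
$$

Restrict the partitions to $T$. For $1\le l\le J$, refine $\mathcal A_l$ according to which of $2^{2^l}$ equal subintervals of $[0,2]$ contains $\gamma_g$. From now on, "cell" refers to these refined partitions. They are nested, level $l$ has at most $\exp(2^{l+1})$ cells, and level $J$ consists of singletons.

Let $g,g'$ share a cell at level $l\ge0$, and put $t=|\gamma_g-\gamma_{g'}|\le4\cdot2^{-2^l}$. Then
$$
|\phi_g-\phi_{g'}|\le|g-g'|+t+\min\{2,tc\},
$$
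where $|g-g'|$ is evaluated at the input of $\zeta$ and is zero at $\bot$. Use Lemma B.1 for the first term. For the others, use Cauchy–Schwarz, the bound $\min\{2,tc\}^2\le2tc$, and (1). For any numbers $\alpha_j\in[0,1]$ with $\kappa=\sum_jw_j\alpha_j^2$, we obtain
$$
\sum_jw_j\alpha_j\,\mathbf E\bigl[|\phi_g-\phi_{g'}|(Z_j,\zeta_j)\bigm|S\bigr]\le C\sqrt\kappa\,\overline D_l(g)+C\Psi(\kappa), \tag{10}
$$
where $\overline D_l(g)=D_l(g)+2^{-2^{l-1}}\le3$.

**Step 3: decoupling the competitor from one example.** We cannot apply (8) to (9), because $G$ depends on $Z_j$. We construct a replacement for $G$ that does not.

Let $\pi$ be the law of $G$, and discard elements of probability zero. For a cell $A$, let
$$
p_{j,A}(z)=\mathbf P[G\in A\mid Z_j=z]\,/\,\pi(A).
$$
This is the density of the law of $Z_j$ given $G\in A$, with respect to the law of $Z_j$.

Let $A_l$ be the level-$l$ cell of $G$. Given all variables defined so far, draw independent proposals $G_l\sim\pi(\cdot\mid A_{l-1})$ for $1\le l\le J$. Let $A_l'$ be the level-$l$ cell of $G_l$, and put
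$$
\alpha_{j,l}=\left(1-\frac{p_{j,A_l'}(Z_j)}{p_{j,A_l}(Z_j)}\right)_+ .
$$
The denominator is almost surely positive. For each $j$, start from $\widetilde G_j^J=G$. For $l=J,\dots,1$, use a fresh coin to set
$$
\widetilde G_j^{\,l-1}=\begin{cases}G_l&\text{with probability }\alpha_{j,l},\\ \widetilde G_j^{\,l}&\text{otherwise.}\end{cases}
$$

*Claim: given $(Z_j,A_l)$, the law of $\widetilde G_j^{\,l}$ is $\pi(\cdot\mid A_l)$.*

This is trivial for $l=J$. Assume it for $l$, and condition on $Z_j=z$ and $A_{l-1}=B$. For each level-$l$ cell $A\subseteq B$, write $\pi_A=\pi(A\mid B)$ and $p_A=p_{j,A}(z)$. Put $\bar p=\sum_A\pi_Ap_A$.

Then $A_l=A$ with probability $\pi_Ap_A/\bar p$. The proposal $G_l$ has law $\pi(\cdot\mid B)$ and is independent of $(A_l,\widetilde G_j^{\,l})$. Adding the probabilities of staying in $A$ and of jumping into $A$, we find that $\widetilde G_j^{\,l-1}\in A$ with probability
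$$
\frac{\pi_A}{\bar p}\sum_{A'}\pi_{A'}\bigl[\min\{p_A,p_{A'}\}+(p_{A'}-p_A)_+\bigr]=\frac{\pi_A}{\bar p}\sum_{A'}\pi_{A'}p_{A'}=\pi_A .
$$
The coin's bias depends only on $z$ and the two cells. So in both cases, the conditional law inside $A$ is $\pi(\cdot\mid A)$. This proves the claim.

At $l=0$, the claim says that $\widetilde G_j:=\widetilde G_j^{\,0}$ has law $\pi$ and is independent of $Z_j$. Hence, for each $g$, the measure
$$
\sum_jw_j\,\mathrm{Law}\bigl(Z_j,\zeta_j\mid\widetilde G_j=g\bigr)
$$
has first marginal $P_\lambda$. Its cost is at most $1/\pi(g)<\infty$. Applying (8) and averaging over $g\sim\pi$ gives
$$
\sum_jw_j\,\mathbf E\phi_{\widetilde G_j}(Z_j,\zeta_j)\le1+r. \tag{11}
$$

The variable $\widetilde G_j$ equals either $G$ or an accepted proposal. Put $\kappa_l=\sum_jw_j\alpha_{j,l}^2$. Conditioning on $(S,G_l)$ and using (10), we get
$$
\begin{aligned}
\sum_jw_j\,\mathbf E|\phi_G-\phi_{\widetilde G_j}|(Z_j,\zeta_j)
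&\le\sum_{l=1}^J\mathbf E\sum_jw_j\alpha_{j,l}\,|\phi_G-\phi_{G_l}|(Z_j,\zeta_j)\\
&\le C\sum_{l=1}^J\mathbf E\bigl[\sqrt{\kappa_l}\,\overline D_{l-1}(G)+\Psi(\kappa_l)\bigr].
\end{aligned}\tag{12}
$$

**Step 4: proposals are rarely accepted.** The law of $S$ is a product measure. Superadditivity of relative entropy therefore gives, for every cell $A$,
$$
\sum_j\mathbf E\bigl(\sqrt{p_{j,A}(Z_j)}-1\bigr)^2\le\sum_j\mathrm{KL}\bigl(\mathrm{Law}(Z_j\mid G\in A)\,\big\|\,\mathrm{Law}(Z_j)\bigr)\le\log\frac1{\pi(A)} .
$$
For $p>0$ and $p'\ge0$,
$$
(p-p')_+^2/p\le4(\sqrt p-\sqrt{p'})^2\le8(\sqrt p-1)^2+8(\sqrt{p'}-1)^2 .
$$
Given $A_l$, the cell $A_l'$ is independent of $S$. Using $w_j\le1/n_\lambda$, we conclude that
$$
\mathbf E[\kappa_l\mid A_l,A_l']\le\frac{8I_l}{n_\lambda},\qquad I_l=\log\frac1{\pi(A_l)}+\log\frac1{\pi(A_l')} .
$$

Both $G$ and $G_l$ have law $\pi$, and there are at most $e^a$ cells at level $l$, where $a=2^{l+1}$. Thus $\mathbf P[I_l>2a+2u]\le2e^{-u}$ for $u\ge0$. It follows that $\mathbf EI_l\le2a+4$ and $\mathbf E(I_l-4a)_+\le4e^{-a}$.

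Since $\overline D_{l-1}(G)$ is determined by $A_l$ and is at most $3$,
$$
\mathbf E\bigl[\sqrt{\kappa_l}\,\overline D_{l-1}(G)\bigr]\le\sqrt{8/n_\lambda}\,\bigl(2\sqrt a\,\mathbf E\overline D_{l-1}(G)+6e^{-a/2}\bigr).
$$
By (6), the sum of these terms over $l$ is at most $C(1+\sqrt N\mathfrak G_N)/\sqrt{n_\lambda}$.

The function $\Psi$ is concave and nondecreasing, with $\Psi(0)=0$. Hence
$$
\mathbf E\Psi(\kappa_l)\le\Psi(C2^l/n_\lambda)\le C\Psi(2^l/n_\lambda).
$$
Substitute these two bounds into (12), and combine the result with (7), (9) and (11). ∎

## C Proof of Theorem 4.4

Choose $h^\circ$ with $\mathscr R(P_\lambda,h^\circ)\le\mathscr R^\star(P_\lambda)+n_\lambda^{-1/2}$, and condition on the unlabeled inputs.

If $Z_j$ is changed, a feasible plan remains feasible after setting $K_j=0$. This lowers its objective by at most $2w_j$. McDiarmid's inequality therefore gives, with probability at least $1-\delta/2$,
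$$
\widehat{\mathscr R}_\lambda(h^\circ)\le\mathbf E_S\widehat{\mathscr R}_\lambda(h^\circ)+\sqrt{2\log(2/\delta)/n_\lambda}. \tag{13}
$$
Combine this with Lemmas 4.1 and 4.2 and with $\widehat{\mathscr R}_\lambda(\widehat h)\le\widehat{\mathscr R}_\lambda(h^\circ)+\varepsilon$. It remains to bound the error terms.

(a) Since $\min\{\beta,\sqrt{\kappa\beta}\}\le\kappa^{1/4}\beta^{3/4}$,
$$
\Psi(\kappa)\le\kappa^{1/4}\sum_{s\in\mathcal S}s\min\{1,(R/s)^{9/8}\}\le CR\kappa^{1/4}.
$$
As $2^J\le2n_\lambda$, the terms involving $\Psi$ sum to at most $CR$. The other terms are also at most $CR$, because $N\le n_\lambda$ and $\mathfrak G_{n_\lambda}\le2\mathfrak G_N$.

(b) Here $\Psi(\kappa)\le\min\{\beta_0,\sqrt{\kappa\beta_0}\}$. Sauer's lemma gives $2^J\le Cd\log(e+N/d)\le C\beta_0n_\lambda$. So the terms involving $\Psi$ sum to at most $C\beta_0$. Since $\mathfrak G_M\le C\sqrt{d/M}$, the other terms are at most $C\eta$, where $\eta=\sqrt{(d+\log(2/\delta))/n_\lambda}$.

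If $N=k$, this is the stated bound. If $N=n_\lambda$, then either $\eta\ge1$ and the bound is trivial, or $\beta_0\le C\eta$. ∎

## D Proof of Theorem 4.5

Put $L=64A$ and $\sigma=1/(4\sqrt L)$. The labels are $0$ and $y_1$. The remaining parameters are:

- in case (a), $M=4(k+1)$, $q=1$ and $y_1=\sigma/\sqrt{ML}$;
- in case (b), $M=\lfloor d/L\rfloor$, $q=\min\{1,d/(8L(k+1))\}$ and $y_1=1$.

Let $\rho=\sigma\sqrt q$. In case (b), note that $ML\le d\le2ML$. In both cases,
$$
\tau=qy_1/16\qquad\text{and}\qquad kq/M<1/4 .
$$

**The domain and the class.** An *atom* is a triple $a=(b,t,v)\in[M]\times[L]\times\mathbb N$. We call $b$ its *block* and $t$ its *slot*. A *menu* is a pair $\omega=(b,U)$, where $U$ is a finite set of atoms of block $b$. There is also one *idle* menu, which has no atoms.

Take orthonormal vectors $e_\omega$ and $e_a$ for all menus and atoms. The set $\mathcal X$ consists of the points
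$$
x_\omega=\tfrac14e_\omega,\qquad x_{\omega,a}=\tfrac14e_\omega+\sigma e_a\quad(a\in U).
$$
All points have norm at most $1/2$. Points with different menus have squared distance at least $1/8$.

In case (b), $\mathcal H$ consists of the functions $x\mapsto\mathbf 1[\langle x,e_a\rangle>0\text{ for some }a\in F]$, where $F$ is a set of at most $d$ atoms. Each point involves at most one atom, so the VC dimension is $d$. Assumption 3.1 holds in both cases.

**The distributions.** Let $V$ be a large integer. The hidden parameters are bits $\chi_b\in\{0,1\}$ and indices $v_{b,t}\in[V]$. Call $a_{b,t}=(b,t,v_{b,t})$ a *planted* atom.

With probability $1-q$, an example from $P$ is the idle point with label $0$. Otherwise it is generated as follows.

1. Draw a block $b\in[M]$, a slot $t\in[L]$, and a type, *aligned* or *opposed*, all uniformly and independently.
2. Put each atom of $\{b\}\times[L]\times[V]$ into $U$ independently with probability $L^{-3}$. Call the atoms chosen in this step *decoys*.
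3. If the example is aligned, give it the label $y_1\chi_b$, and add its *own* atom $a_{b,t}$ to $U$.
4. If it is opposed, give it the label $y_1(1-\chi_b)$. If moreover $t=1$, add all of $a_{b,1},\dots,a_{b,L}$ to $U$.
5. The input is $x_\omega$, where $\omega=(b,U)$.

The target $Q$ is obtained by moving each aligned example to $x_{\omega,a}$, where $a$ is its own atom. The mean squared displacement is $q\sigma^2/2\le\rho^2$, so $Q\in\mathcal B(P)$.

**Step 1: the optimal regret is small.** Let $h^\circ$ equal $y_1$ at those points $x_{\omega,a}$ for which $a$ is planted in a block with $\chi_b=1$, and let it be zero elsewhere. Then $h^\circ\in\mathcal H$. In case (a), its parameter has at most $ML$ nonzero entries, each equal to $1/\sqrt{ML}$. In case (b), it uses at most $ML\le d$ atoms.

Every $g\in\mathcal H$ has the form $g(x_{\omega,a})=g(x_\omega)+\vartheta_a$. Writing $\vartheta^\circ$ for the coefficients of $h^\circ$, we have in both cases
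$$
\sum_\omega g(x_\omega)^2\le1,\qquad\sum_a(\vartheta_a-\vartheta_a^\circ)^2\le4MLy_1^2 .
$$

Fix $g$ and any pair $(Z,\zeta)$ with $Z\sim P$ and $\mathbf Ec(Z,\zeta)\le1$. Realize it jointly with the variables that generate $Z$. We always have $\ell_{h^\circ}(\zeta)-\ell_g(\zeta)\le y_1$.

The menu or the label changes with probability at most $8\rho^2=q/(2L)$. The source example is opposed with $t=1$ with probability $q/(2L)$. Together, these two events contribute at most $qy_1/L$ to the mean of the difference.

Suppose neither event occurs. If $\zeta$ is idle or sits at the example's own atom, then $\ell_{h^\circ}(\zeta)=0$. Otherwise it sits at $x_\omega$ or at a decoy, and
$$
\ell_{h^\circ}(\zeta)-\ell_g(\zeta)\le|g(x_\omega)|+\Bigl(\sum_{a\text{ decoy}}(\vartheta_a-\vartheta_a^\circ)^2\Bigr)^{1/2}.
$$
We bound the mean of the right side given only that the example is not idle. Each atom is a decoy with probability at most $1/(ML^3)$, so the second term has mean at most $2y_1/L$. Each menu has probability at most $(1-L^{-3})^{L(V-1)}$, so the first term has mean at most $y_1/L$ for large $V$, uniformly in $g$. Therefore
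$$
\mathscr R^\star(P)\le\mathscr R(P,h^\circ)\le4qy_1/L=\tau/A .
$$

**Step 2: an unvisited block hides its bit.** Draw all hidden parameters independently and uniformly. Then draw the learner's data and a test example from $Q$.

Condition on the test example having block $b$, and on none of the $k$ unlabeled inputs having block $b$. Condition also on the test example's type and slot $t$, and on which training examples have block $b$. Let there be $r\le n$ of those. None of this conditioning reveals anything about $\chi_b$. The data outside block $b$ are independent of that block's parameters and examples.

Describe the menus of the $r$ training examples and the test example by one incidence column in $\{0,1\}^{r+1}$ for each atom of $\{b\}\times[L]\times[V]$. The remaining observations are the $r$ labels and, if the test example is aligned, the index $v_{b,t}$. The labels are independent and uniform under either value of $\chi_b$.

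Suppose the test example is aligned, and consider slot $t$. An aligned training example receives $a_{b,t}$ in item 3 with probability $1/L$. An opposed one receives it in item 4 with the same probability. The test example always contains it, and the other columns of this slot contain only decoys. Thus the joint law of the labels, the index $v_{b,t}$ and the columns of slot $t$ does not depend on $\chi_b$.

Now consider any other slot, or any slot at all if the test example is opposed. Given $\chi_b$ and the types and slots of all examples, the arrays of different slots are independent. Each such array consists of $V$ independent decoy columns, except that the column at one uniformly random position has a different law.

The likelihood ratio of this array against a pure decoy array is an average of $V$ independent variables of mean one, each bounded by $L^{3(n+1)}$. By Cauchy–Schwarz, the total variation distance between the two arrays is at most $\frac12\sqrt{L^{3(n+1)}/V}$.

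After replacing all these arrays by pure decoy arrays, the observations no longer depend on $\chi_b$. Hence the two laws of the data and the test input, under $\chi_b=0$ and $\chi_b=1$, are within total variation distance
$$
\eta_V=L\sqrt{L^{3(n+1)}/V}.
$$

**Step 3: the learner's excess risk.** We may assume that the learner predicts in $[0,y_1]$ and predicts $0$ at the idle point. Enforcing this never increases its loss under $Q$.

Under the conditioning of Step 2, flipping $\chi_b$ flips the test label. Since $|u|+|u-y_1|\ge y_1$ for every prediction $u$, the conditional expected loss is at least $y_1(1-\eta_V)/2$. The learner's average risk is therefore at least
$$
q\Bigl(1-\frac{kq}M\Bigr)\frac{y_1(1-\eta_V)}2\ge\frac{3qy_1}8
$$
for large $V$.

Under $Q$, the hypothesis $h^\circ$ errs only on opposed examples with $\chi_b=0$. Its average risk is $qy_1/4$. So for some value of the hidden parameters,
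$$
\mathbf E\,\mathscr E(Q,\widehat h)\ge qy_1/8=2\tau .
$$
Since $\mathscr E(Q,\widehat h)\le qy_1=16\tau$ always, we get $2\tau\le\tau+16\tau\,\mathbf P[\mathscr E(Q,\widehat h)\ge\tau]$. This is the claim. ∎

## E Proofs of Corollaries 4.6 and 5.1

*Proof of Corollary 4.6.* The upper bounds follow from Theorem 4.4 with $\delta=0.01$, and are trivial for $k=0$. The lower bounds in $k$ follow from Theorem 4.5 with $A=2$, which gives a gap of at least $\tau/2$.

For the lower bounds in $n$, take identical clients and a cost that is infinite off the diagonal. Then $Q=P$ and $\mathscr R^\star(P)=0$, so the problem is ordinary agnostic learning.

For a class of VC dimension $d$, every learner has excess risk at least a constant times $\min\{1,\sqrt{d/n}\}$, with probability greater than $0.01$, on some distribution [25, Theorem 5.2]. That proof uses a fixed uniform marginal on a shattered set, so unlabeled inputs carry no information.

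For linear predictors, use one input of norm $1/2$, the absolute loss, and labels $0$ and $1/2$ with probabilities $1/2\pm1/(8\sqrt n)$. The usual two-point argument gives a lower bound of order $n^{-1/2}$. ∎

*Proof of Corollary 5.1.* Appendices A–C use $n_\lambda$ only through the inequalities $w_j\le1/n_\lambda$ and $N\le n_\lambda$. They therefore remain valid with $n_\Lambda$ in its place.

Let $\lambda,\lambda'$ have example weights $w_j,w_j'$, and let $K$ be feasible for $\lambda$. Choose $K'$ so that $w_j'K_j'=\min\{w_j,w_j'\}K_j$. This plan is feasible for $\lambda'$, and it loses mass at most $\|\lambda-\lambda'\|_1/2$. By symmetry,
$$
|\widehat{\mathscr R}_\lambda(h)-\widehat{\mathscr R}_{\lambda'}(h)|\le\|\lambda-\lambda'\|_1 .
$$

Choose $h^\circ$ that attains $\mathscr R^\star_\Lambda$ up to $n_\Lambda^{-1/2}$. Then
$$
\sup_{\lambda\in\Lambda}\widehat{\mathscr R}_\lambda(\widehat h)\le\max_{\lambda\in\Lambda_\eta}\widehat{\mathscr R}_\lambda(h^\circ)+\eta+\varepsilon .
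$$
Bound the right side by Lemma 4.2 and by (13), with a union bound over $\Lambda_\eta$. Apply Lemma 4.1 at one fixed $\lambda\in\Lambda$ with $Q\in\mathcal B(P_\lambda)$. The error terms are bounded as in Appendix C. ∎
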